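# A MEMORY-INDEPENDENT RATE OF CONVERGENCE FOR THE LIMITED MEMORY BFGS METHOD ON UNIFORMLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the number of stored corrections affects the worst-case behavior of the L-BFGS method, with a Wolfe line search, on smooth uniformly convex functions. Liu and Nocedal (1989) proved R-linear convergence, with a factor that tends to 1 as the memory or the dimension grows. We prove that, if the most recent corrections are used, the factor can be chosen independently of both. The memory may change at every iteration and need not be bounded. When the eigenvalues of the Hessians and of the initial matrices lie in an interval whose endpoints have ratio $K$, the bound is $\exp(O(K^2))$ iterations per digit. We then show, by an example with nonscalar initial matrices, that every bound independent of memory and dimension must be at least $\exp(\Omega(\sqrt K))$. We also prove R-superlinear convergence when the memory tends to infinity, the Hessian is Lipschitz continuous at the solution, and the unit step is tried first.

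*Key words:* large scale optimization, limited memory methods, rate of convergence, worst-case complexity.

*Abbreviated title:* Memory-independent rate for L-BFGS.

## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in\mathbf R^n, \tag{1.1}$$

where $f$ is smooth and uniformly convex and its gradient $g$ can be computed. For large $n$, a standard choice is the L-BFGS method of Nocedal (1980). At each iteration it takes a simple initial matrix and applies to it the BFGS updates belonging to the last $m$ steps.

The basic convergence result is Theorem 6.1 of Liu and Nocedal (1989). It states that, if the initial matrices and their inverses are bounded, then

$$f_k-f_*\le r^k\,[f_0-f_*] \tag{1.2}$$

for some $r<1$. The proof bounds the condition number of every matrix produced by the method. This bound grows at least exponentially with $n+m$; see Mokhtari and Ribeiro (2015). The dependence on $n$ has since been removed. Zhao, Haskell and Tan (2018) obtain a bound of order $(m+1)\kappa^{m+1}$, where $\kappa$ is the condition number of $f$. Mannel (2024) and Li (2026) give dimension-free analyses of safeguarded versions of the method. In all these results the guarantee disappears as $m\to\infty$.

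Explicit rates are known for the BFGS method itself; see Jin, Jiang and Mokhtari (2024) and Ding, Jin, Yang and Zhou (2026). They rest on the trace and determinant arguments of Powell (1976) and Byrd and Nocedal (1989), which follow a single chain of updates. That chain is broken whenever a correction is discarded or the initial matrix is rescaled.

In this paper we prove (1.2) with a factor $r$ that depends on **neither the memory nor the dimension**. Our assumptions on the function, the line search and the initial matrices are those of Liu and Nocedal. Their theorem allows any selection of stored corrections, whereas we require the most recent ones, as in the L-BFGS method proper. The number of corrections is then unrestricted. It may vary during the run, as proposed by Kolda, O'Leary and Nazareth (1998) and Boggs and Byrd (2019), and it may be unbounded.

The resulting iteration bound is exponential in a power of the conditioning, and we prove that this is unavoidable under the same assumptions. Our example has a large number of variables and uses nonscalar initial matrices.

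The algorithm and the assumptions are stated in §2, and the main theorem is proved in §3. The example is constructed in §4. In §5 we deduce from the main theorem that, under the usual local conditions, a memory tending to infinity gives R-superlinear convergence. Earlier superlinear results, such as those of Berahas, Curtis and Zhou (2022) and Gao, Mokhtari and Koppel (2023), are for methods that alter the stored corrections.

## 2. Preliminaries

Let $s_j=x_{j+1}-x_j$ and $y_j=g_{j+1}-g_j$. We write $G$ for the Hessian of $f$, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order. The BFGS update with the $j$-th pair is

$$U_j(B)=B-\frac{Bs_js_j^TB}{s_j^TBs_j}+\frac{y_jy_j^T}{y_j^Ts_j}. \tag{2.1}$$

**Algorithm 2.1 (L-BFGS with arbitrary memory)**

(1) Select $x_0$ and constants $0<\beta'<1/2$, $\beta'<\beta<1$. Put $k=0$.

(2) Stop if $g_k=0$. Otherwise select an integer $0\le m_k\le k$ and a symmetric positive definite matrix $B_k^{(0)}$. Obtain $B_k$ by applying $U_{k-m_k},\dots,U_{k-1}$ to $B_k^{(0)}$, in this order.

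(3) Put $d_k=-B_k^{-1}g_k$ and $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\beta' g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\beta g_k^Ts_k. \tag{2.2}$$

(4) Increase $k$ by one and return to (2).

The usual method has $m_k=\min\{k,m\}$.

**Assumptions 2.1**

(1) $f\in C^2$, and the set $D=\{x:f(x)\le f(x_0)\}$ is convex.

(2) $\mu I\preceq G(x)\preceq LI$ on $D$, where $\mu>0$.

(3) $b_1I\preceq B_k^{(0)}\preceq b_2I$ for all $k$, where $b_1>0$.

Our estimates are expressed through the constants

$$\omega=L+b_2,\qquad \bar\alpha=\frac{1-\beta}{1+L/b_1},\qquad \Gamma=\frac{\omega}{\beta'\mu\bar\alpha}>2. \tag{2.3}$$

The customary scaling $B_k^{(0)}=(\|y_{k-1}\|^2/y_{k-1}^Ts_{k-1})I$ lies between $\mu I$ and $LI$. If $B_0^{(0)}$ does too, we may take $\Gamma=2\kappa(1+\kappa)/(\beta'(1-\beta))$ with $\kappa=L/\mu$.

We collect some standard facts. Let $x_*$ be the minimizer, and put $F_k=f_k-f_*$ and $\Delta_k=f_k-f_{k+1}$. The iterates remain in $D$, so that

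$$f_j\ge f_k+g_k^T(x_j-x_k)+\tfrac12\mu\|x_j-x_k\|^2, \tag{2.4}$$

$$\|g_k\|^2\ge2\mu F_k,\qquad y_k^Ts_k\ge\mu\|s_k\|^2,\qquad \|y_k\|^2\le L\,y_k^Ts_k. \tag{2.5}$$

Since $B_ks_k=-\alpha_kg_k$, conditions (2.2) give

$$\Delta_k\ge\beta'\alpha_k\,g_k^TB_k^{-1}g_k,\qquad s_k^TB_ks_k\le\frac{\alpha_k}{1-\beta}\,y_k^Ts_k. \tag{2.6}$$

The update preserves positive definiteness and satisfies

$$z^TU_j(B)z=\min_{t\in\mathbf R}\,(z-ts_j)^TB(z-ts_j)+\frac{(y_j^Tz)^2}{y_j^Ts_j}, \tag{2.7}$$

$$\det U_j(B)=\det B\;\frac{y_j^Ts_j}{s_j^TBs_j}, \tag{2.8}$$

$$U_j(B)^{-1}=V_j^TB^{-1}V_j+\frac{s_js_j^T}{y_j^Ts_j},\qquad V_j=I-\frac{y_js_j^T}{y_j^Ts_j}. \tag{2.9}$$

By (2.7) the update is monotone: $B\preceq C$ implies $U_j(B)\preceq U_j(C)$.

Formula (2.9) yields the two-loop recursion (Nocedal (1980)). With $t=k-m_k$ and $q_k=g_k$, compute

$$q_j=q_{j+1}-\frac{s_j^Tq_{j+1}}{y_j^Ts_j}\,y_j,\qquad j=k-1,\dots,t. \tag{2.10}$$

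Then, starting from $u_t=(B_k^{(0)})^{-1}q_t$, compute

$$u_{j+1}=u_j+\frac{s_j^Tq_{j+1}-y_j^Tu_j}{y_j^Ts_j}\,s_j,\qquad j=t,\dots,k-1. \tag{2.11}$$

The result is $u_k=B_k^{-1}g_k$.

## 3. Convergence Analysis

**Theorem 3.1** *Let Assumptions 2.1 hold, and let $\Gamma$ be given by (2.3). Then for every dimension $n$ and every choice of the integers $m_k$, bounded or not, the iterates of Algorithm 2.1 satisfy*

$$f_k-f_*\le r^k\,[f_0-f_*],\qquad r=\exp\left(-e^{-350\Gamma}\right)<1. \tag{3.1}$$

*In particular $\|x_k-x_*\|^2\le 2r^k[f_0-f_*]/\mu$.*

We shall not estimate the condition number of $B_k$. Instead we enclose $B_k$ between two sequences of matrices that use every pair and are corrected by a term of rank one at each step. Suppose that

$$\overline B_j\succeq b_2I,\qquad \overline B_{j+1}\succeq U_j(\overline B_j)\qquad\text{for all } j. \tag{3.2}$$

Then $\overline B_{k-m_k}\succeq B_k^{(0)}$, and monotonicity gives $\overline B_k\succeq B_k$, whatever the value of $m_k$. In the same way, positive definite matrices with

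$$\underline B_j\preceq b_1I,\qquad \underline B_{j+1}\preceq U_j(\underline B_j)\qquad\text{for all } j \tag{3.3}$$

satisfy $\underline B_k\preceq B_k$.

In the following three lemmas, Assumptions 2.1 hold and $N\ge1$ steps have been taken. The lower sequence controls the steplengths.

**Lemma 3.1** $\ \prod_{k<N}\alpha_k\ge\bar\alpha^N$.

**Proof:** Let $\underline B_0=b_1I$. Given $0\prec\underline B_j\preceq b_1I$, define

$$C=U_j(\underline B_j),\qquad \hat y=\frac{y_j}{(y_j^Ts_j)^{1/2}},\qquad z=\frac{\hat y}{[b_1(b_1+\|\hat y\|^2)]^{1/2}},\qquad \underline B_{j+1}=(C^{-1}+zz^T)^{-1}.$$

We have $C\preceq b_1I+\hat y\hat y^T$, and the Sherman–Morrison formula gives

$$(b_1I+\hat y\hat y^T)^{-1}+zz^T=b_1^{-1}I.$$

Hence $\underline B_{j+1}\preceq b_1I$. Also $\underline B_{j+1}\preceq C$, so (3.3) holds. Moreover

$$z^TCz\le z^T(b_1I+\hat y\hat y^T)z=\|\hat y\|^2/b_1\le L/b_1.$$

From (2.8), the inequality $\underline B_j\preceq B_j$ and (2.6) we obtain

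$$\frac{\det\underline B_{j+1}}{\det\underline B_j}=\frac{1}{1+z^TCz}\;\frac{y_j^Ts_j}{s_j^T\underline B_js_j}\ge\frac{\bar\alpha}{\alpha_j}.$$

Multiply these inequalities and use $\det\underline B_N\le b_1^n=\det\underline B_0$. $\square$

We define the upper sequence, and positive numbers $w_j$, by

$$\overline B_0=b_2I,\qquad \overline B_{j+1}=U_j(\overline B_j)+b_2\frac{s_js_j^T}{\|s_j\|^2},\qquad w_j=\frac{\|\overline B_js_j\|^2}{s_j^T\overline B_js_j}.$$

**Lemma 3.2** *These matrices satisfy (3.2), and $\sum_{j<N}w_j\le N\omega$.*

**Proof:** If $\overline B_j\succeq b_2I$, then (2.7) gives $U_j(\overline B_j)\succeq b_2(I-s_js_j^T/\|s_j\|^2)$, and so $\overline B_{j+1}\succeq b_2I$. This proves (3.2). By (2.1) and (2.5),

$$\operatorname{tr}\overline B_{j+1}\le\operatorname{tr}\overline B_j-w_j+L+b_2 .$$

Sum over $j$ and use $\operatorname{tr}\overline B_N\ge nb_2=\operatorname{tr}\overline B_0$. $\square$

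The next lemma is the key to the theorem. It bounds the decrease predicted at step $k$ from below by a weighted sum of all the decreases obtained from that step on.

**Lemma 3.3** *For every $k<N$,*

$$g_k^TB_k^{-1}g_k\ \ge\ \frac{\mu}{32}\sum_{i=k}^{N-1}\frac{\Delta_i}{w_k+\cdots+w_i}. \tag{3.4}$$

**Proof:** We carry $g_k$ forward, making it orthogonal to each later step in turn. Let $p_k=g_k$, and for $k\le j<N$ let

$$v_j=\frac{\overline B_js_j}{(s_j^T\overline B_js_j)^{1/2}},\qquad c_j=\frac{s_j^Tp_j}{(s_j^T\overline B_js_j)^{1/2}},\qquad p_{j+1}=p_j-c_jv_j .$$

Then $\|v_j\|^2=w_j$ and $s_j^Tp_{j+1}=0$. In particular $V_jp_{j+1}=p_{j+1}$, so (3.2) and (2.9) give

$$p_{j+1}^T\overline B_{j+1}^{-1}p_{j+1}\le p_{j+1}^TU_j(\overline B_j)^{-1}p_{j+1}=p_{j+1}^T\overline B_j^{-1}p_{j+1}=p_j^T\overline B_j^{-1}p_j-c_j^2 .$$

Consequently

$$\sum_{j=k}^{N-1}c_j^2\le g_k^T\overline B_k^{-1}g_k\le g_k^TB_k^{-1}g_k. \tag{3.5}$$

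For $k\le i<N$ define the nondecreasing sequences

$$A_i=\sum_{l=k}^i|c_l|\sqrt{w_l},\qquad R_i=\max_{k\le j\le i}\|x_{j+1}-x_k\| .$$

Adding the equations $s_j^Tp_{j+1}=0$ for $j=k,\dots,i$, we find

$$g_k^T(x_{i+1}-x_k)=\sum_{l=k}^ic_l\,v_l^T(x_{i+1}-x_l).$$

The right side is at most $2A_iR_i$ in absolute value. Therefore, by (2.4),

$$f_k-f_{i+1}+\tfrac12\mu\|x_{i+1}-x_k\|^2\le2A_iR_i .$$

Applying this at the index where the maximum defining $R_i$ is attained gives $\frac12\mu R_i^2\le2A_iR_i$. Thus $R_i\le4A_i/\mu$, and

$$\Delta_k+\cdots+\Delta_i=f_k-f_{i+1}\le8A_i^2/\mu. \tag{3.6}$$

Now put $S_{k-1}=0$ and $S_i=w_k+\cdots+w_i$. Let $\psi(t)=|c_i|/\sqrt{w_i}$ on $(S_{i-1},S_i]$ and $\psi(t)=0$ for $t>S_{N-1}$, and let $\Psi(t)=\int_0^t\psi$. The function $\Psi$ is nondecreasing and $\Psi(S_i)=A_i$, so (3.6) implies

$$\Psi(t)^2\ge\frac\mu8\sum_{i:\,S_i\le t}\Delta_i .$$

Hardy's inequality (Hardy, Littlewood and Pólya (1952), Theorem 327) states that $\int_0^\infty(\Psi(t)/t)^2dt\le4\int_0^\infty\psi(t)^2dt$. Hence

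$$\frac\mu8\sum_{i=k}^{N-1}\frac{\Delta_i}{S_i}\le4\sum_{i=k}^{N-1}c_i^2,$$

and (3.4) follows from (3.5). $\square$

On average the denominators in (3.4) grow only linearly. The divergence of the harmonic series will therefore prevent the $\Delta_i$ from decaying too slowly.

**Proof of Theorem 3.1:** Fix $N\ge1$. We may assume that $F_N>0$. By (2.1) and (2.5), $\|B_k\|\le b_2+m_kL\le(m_k+1)\omega$. Hence (2.5) and (2.6) give

$$\Delta_k\ge\frac{\alpha_k}{\bar\alpha}\;\frac{2F_k}{(m_k+1)\Gamma}. \tag{3.7}$$

Suppose that $m_k\le m$ for $k<N$. Lemma 3.1 and the arithmetic–geometric mean inequality then yield the preliminary estimate

$$\frac{F_N}{F_0}\le\exp\Big(-\sum_{k<N}\frac{\Delta_k}{F_k}\Big)\le\exp\Big(-\frac{2N}{(m+1)\Gamma}\Big). \tag{3.8}$$

We can always take $m=N-1$, so $F_N\le e^{-2/\Gamma}F_0$.

Let $J=\lceil e^{174\Gamma}\rceil$, and note that

$$2J\le\Gamma J^2\le4\Gamma e^{348\Gamma}\le e^{350\Gamma}. \tag{3.9}$$

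If $N<J^2$, then $e^{-2/\Gamma}\le e^{-N/(\Gamma J^2)}\le r^N$, as required.

Suppose from now on that $N\ge J^2$, and put $N'=N-J\ge N/2$. Define

$$h=\sum_{l=1}^J\frac1l,\qquad \pi_l=\frac1{lh},\qquad w_{k,l}=\frac{w_k+\cdots+w_{k+l-1}}{l},\qquad X_k=\log\frac{F_0}{\Delta_k}.$$

Then $\sum_l\pi_l=1$, $X_k\ge0$, and $h\ge174\Gamma\ge64e\Gamma$. For $k<N'$, (2.6) and the first $J$ terms of (3.4) give

$$\Delta_k\ge\frac{\beta'\mu h\alpha_k}{32}\sum_{l=1}^J\pi_l\frac{\Delta_{k+l-1}}{w_{k,l}} .$$

By the concavity of the logarithm,

$$\sum_{l=1}^J\pi_lX_{k+l-1}-X_k\ \ge\ \log\frac{\beta'\mu h\alpha_k}{32}-\sum_{l=1}^J\pi_l\log w_{k,l}. \tag{3.10}$$

We sum (3.10) over $k<N'$. Since the $X_k$ are nonnegative, $\sum_{k<N'}X_{k+l-1}\le\sum_{k<N}X_k$ for each $l$. The left sides therefore add up to at most $\sum_{k=N'}^{N-1}X_k$. On the right, Lemma 3.2 gives $\sum_{k<N'}w_{k,l}\le N\omega\le2N'\omega$, and hence $\sum_{k<N'}\log w_{k,l}\le N'\log(2\omega)$. It follows that

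$$\sum_{k=N'}^{N-1}X_k\ \ge\ N'\log\frac{h}{64\Gamma}+\sum_{k<N'}\log\frac{\alpha_k}{\bar\alpha}\ \ge\ N'+\sum_{k<N'}\log\frac{\alpha_k}{\bar\alpha}. \tag{3.11}$$

For the last $J$ indices we use (3.7), with $m_k+1\le N$ and $F_k\ge F_N$:

$$X_k\le\log\frac{N\Gamma F_0}{2F_N}-\log\frac{\alpha_k}{\bar\alpha}.$$

Substituting in (3.11) and applying Lemma 3.1, we obtain

$$J\log\frac{N\Gamma F_0}{2F_N}\ge N-J.$$

Because $N\ge J^2\ge e^{348\Gamma}$, we have $e\Gamma/2\le N$ and $2\log N\le\sqrt N/2\le N/(2J)$. Thus

$$\frac{F_N}{F_0}\le\frac{e\Gamma N}{2}\,e^{-N/J}\le N^2e^{-N/J}\le e^{-N/(2J)},$$

and (3.9) gives (3.1). The last assertion follows from $\frac12\mu\|x_k-x_*\|^2\le F_k$. $\square$

We have not tried to reduce the constant 350. For moderate memories (3.8) is much the better estimate. The point of (3.1) is that the worst-case rate cannot continue to deteriorate as the memory grows.

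## 4. Slow Convergence with Large Memory

We now show that $e^{350\Gamma}$ cannot be replaced by a polynomial in $\Gamma$. The example has a fixed memory, and every step is a unit step.

**Theorem 4.1** *Let $0<\beta'<1/2$ and $\beta'<\beta<1$. Let $T\ge3$, $m\ge2T+1$ and $N\ge1$ be integers, and put $h=1+\log T$. There exist a dimension $n$, a function $f\in C^\infty(\mathbf R^n)$, a point $x_0$ and matrices $B_k^{(0)}$, with*

$$\tfrac18I\preceq G(x)\preceq600h^2I\ \ \text{for all }x,\qquad \tfrac18\beta^2I\preceq B_k^{(0)}\preceq600h^2I, \tag{4.1}$$

*such that Algorithm 2.1 with $m_k=\min\{k,m\}$ can take $\alpha_k=1$ for all $k<N$. These steps also satisfy $|g_{k+1}^Ts_k|\le\beta|g_k^Ts_k|$, and they give*

$$f_k-f_*\ge\tfrac14\,T^{-(m+1)}\,T^{-k/T}\,[f_0-f_*],\qquad 0\le k\le N. \tag{4.2}$$

The iterates will eliminate one coordinate at a time, leaving a long tail in the gradient. The oldest stored pairs will make the curvature along this tail appear large. To arrange this with vectors of logarithmic size, we use the square root of the triangular matrix of ones. The same factorization is used for private counting; see Fichtenberger, Henzinger and Upadhyay (2023).

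**Proof:** We first prescribe the iterates, gradients and function values, and afterwards find $B_k^{(0)}$ and $f$.

*(i) Auxiliary vectors.* Take a Hilbert space with orthonormal basis $e_0,e_0',e_1,e_1',\dots$, and call the span of $e_i,e_i'$ *plane $i$*. Let $c=\beta/2$, and define

$$Ae_i=e_i+ce_i',\qquad Ae_i'=ce_i+e_i',\qquad z_i=A(e_i+e_i').$$

Then $\frac12I\preceq A\preceq\frac32I$ and $\|z_i\|^2\le9/2$.

Put $\nu=\lceil m/2\rceil\ge T+1$ and $\rho=T^{-1/T}$, so that $1-\rho^2\ge(\log T)/T\ge1/T$. Define

$$\sigma_0=1,\qquad \sigma_{i+1}=\sigma_i/T\quad(i<\nu),\qquad \sigma_{i+1}=\rho\sigma_i\quad(i\ge\nu).$$

The inequality $\sum_{i\ge l}\sigma_i^2\le T\sigma_l^2$ holds for $l\ge\nu$, and by downward induction for all $l$. Therefore

$$\sum_{i>l}\sigma_i^2\le\sigma_l^2/T\qquad(l<\nu). \tag{4.3}$$

Let $\lambda_d=4^{-d}\binom{2d}{d}$ be the Taylor coefficients of $(1-t)^{-1/2}$. They are positive and decreasing, and $\sum_{i=0}^d\lambda_i\lambda_{d-i}=1$. Hence $\lambda_d^2\le1/(d+1)$. Put $\tau_d=\rho^d\lambda_d$ for $0\le d<T$, and $\tau_d=0$ for all other integers $d$. Then

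$$\sum_d\tau_d^2\le h,\qquad 0\le\sum_i\tau_i\tau_{d-i}\le\rho^d, \tag{4.4}$$

and the last inequality is an equality for $0\le d<T$. Define

$$\phi_i=2\sqrt h\sum_d\tau_d\,z_{i+\nu+1+d},\qquad a_{l,i}=\begin{cases}\sigma_{l+2}\,\tau_{i-l+\nu-1}/(2\sqrt h),& l\ge\nu,\\ 0,& l<\nu,\end{cases}$$

$$P_l=\sum_ia_{l,i}e_i,\qquad P_l'=\sum_ia_{l,i}e_i',\qquad \xi_l=\sum_{i>l}\sigma_iz_i-\sum_ia_{l,i}\phi_i .$$

These vectors have the following properties.

(a) $\phi_i$ has nonnegative coordinates, lies in the planes beyond $i+\nu$, and satisfies $\|\phi_i\|\le5h$.

(b) $a_{l,i}\ge0$, and $a_{l,i}=0$ unless $l-\nu<i<l$. Also $\|P_l\|=\|P_l'\|\le\sigma_l/2$.

(c) $\xi_l$ lies in the planes beyond $l$, and $\|\xi_l\|\le3\sigma_l$.

Properties (a) and (b) follow directly from the definitions and (4.4). For $l<\nu$, property (c) follows from (4.3). For $l\ge\nu$ we have

$$\sum_ia_{l,i}\phi_i=\sigma_{l+2}\sum_{d,d'}\tau_d\tau_{d'}\,z_{l+2+d+d'} .$$

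By (4.4), the coefficient of $z_{l+2+d}$ in $\xi_l$ vanishes for $0\le d<T$ and lies in $[0,\sigma_{l+2}\rho^d]$ for $d\ge T$. Since $\sum_{d\ge T}\rho^{2d}\le1/T$, we get $\|\xi_l\|^2\le\frac92(\sigma_{l+1}^2+\sigma_{l+2}^2)\le9\sigma_l^2$.

*(ii) The iterates.* Let

$$s_{2l}=\sigma_le_l,\qquad s_{2l+1}=\sigma_le_l',\qquad v_{2l}=P_l,\qquad v_{2l+1}=P_l-\sigma_l\phi_l,$$

$$x_k=-\sum_{j\ge k}s_j,\qquad g_k=Ax_k+v_k,\qquad f_k=\tfrac12x_k^TAx_k .$$

We identify $\mathbf R^n$ with the span of the vectors $x_k,g_k,e_k,e_k'$ with $k\le N$. The gradient differences are

$$y_{2l}=\sigma_l(e_l+ce_l'-\phi_l),\qquad y_{2l+1}=\sigma_l(ce_l+e_l'+\phi_l)+P_{l+1}-P_l, \tag{4.5}$$

and $y_k^Ts_k=\sigma_l^2$ in both cases. By (a) and (b), $v_k$ and $v_{k+1}$ are orthogonal to $s_k$. Therefore

$$\big(g_k^Ts_k,\ g_{k+1}^Ts_k,\ f_k-f_{k+1}\big)=\begin{cases}\sigma_l^2\,(-1-c,\ -c,\ \tfrac12+c),&k=2l,\\ \sigma_l^2\,(-1,\ 0,\ \tfrac12),&k=2l+1.\end{cases}$$

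Thus (2.2) holds, and so does $|g_{k+1}^Ts_k|\le\beta|g_k^Ts_k|$.

*(iii) The initial matrices.* Fix $k<N$, and let $l=\lfloor k/2\rfloor$ and $t=k-m_k$. We must find $B_k^{(0)}$ such that $B_k^{-1}g_k=-s_k$.

Since $2\nu-1\le m\le2\nu$, every stored step lies in a plane $i\ge l-\nu$, and both steps of plane $i$ are stored whenever $a_{l,i}\ne0$. By (a), every $\phi_i$ that occurs in a stored pair lies in the planes beyond $l$.

Consider the first loop (2.10). If $k$ is odd, the loop begins with pair $2l$. Since $e_l^Tg_k=-c\sigma_l$, this adds $c\sigma_l(e_l+ce_l'-\phi_l)$ to $g_k$.

For either parity, when the loop reaches a plane $i<l$, the component of the current vector in that plane is still $a_{l,i}e_i$. Pair $2i+1$ therefore changes nothing. Pair $2i$ subtracts $a_{l,i}(e_i+ce_i'-\phi_i)$, which leaves the earlier planes untouched. The loop ends with

$$q:=q_t=\begin{cases}-\sigma_lz_l-\xi_l-cP_l',&k=2l,\\ -(1-c^2)\sigma_le_l'-(1+c)\sigma_l\phi_l-\xi_l-cP_l',&k=2l+1.\end{cases}$$

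We claim that the second loop (2.11), started from

$$u_t=u:=-s_k+P_l'/c,$$

ends with $-s_k$. Suppose that, on reaching plane $i<l$, the current vector is $-s_k+c^{-1}\sum_{j\ge i}a_{l,j}e_j'$. This vector is orthogonal to $e_i$, $\phi_i$, $P_i$ and $P_{i+1}$. By (4.5), the numerator in (2.11) for pair $2i$ is $\sigma_ia_{l,i}-\sigma_ia_{l,i}=0$. For pair $2i+1$ it is $-\sigma_ia_{l,i}/c$, so this pair removes exactly the term in $e_i'$.

By induction, only $-s_k$ remains after plane $l-1$. If $k$ is odd there is one more pair, $2l$, whose numerator is $-c\sigma_l^2+c\sigma_l^2=0$. This proves the claim.

It remains to map $q$ to $u$. From (a)–(c), $c<1/2$ and $h>2$ we obtain

$$\theta:=q^Tu\ge(1-c^2)\sigma_l^2-\|P_l'\|^2\ge\tfrac12\sigma_l^2,\qquad \|q\|\le11h\sigma_l,\qquad \|u\|^2\le2\sigma_l^2/\beta^2 .$$

Define

$$B_k^{(0)}=\frac{\|q\|^2}{\theta}\Big(I-\frac{uu^T}{\|u\|^2}\Big)+\frac{qq^T}{\theta}.$$

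Then $B_k^{(0)}u=q$ and $\|B_k^{(0)}\|\le2\|q\|^2/\theta\le484h^2$. This matrix is a BFGS update of a multiple of $I$. As in (2.9), its inverse is

$$\frac{\theta}{\|q\|^2}V^TV+\frac{uu^T}{\theta},\qquad V=I-\frac{qu^T}{\theta}.$$

The projection $V$ has norm $\|q\|\|u\|/\theta$, so the inverse has norm at most $2\|u\|^2/\theta\le8/\beta^2$. Thus $B_k^{(0)}$ satisfies (4.1), and $d_k=s_k$.

*(iv) The objective function.* To the indices $0,\dots,N$ add the index $\infty$, with $x_\infty=g_\infty=v_\infty=0$ and $f_\infty=0$. For any two of these indices,

$$v_k^T(x_j-x_k)\le0. \tag{4.6}$$

To see this, let $k$ be finite and $l=\lfloor k/2\rfloor$. If $j>k$, then $x_j-x_k$ has nonnegative coordinates and is orthogonal to $P_l$. If $j<k$, it has nonpositive coordinates and is orthogonal to $\phi_l$. In both cases (4.6) follows from the signs in (a) and (b).

Furthermore, for $j>k$ we have $\|x_j-x_k\|\ge\sigma_l$, while $\|v_j\|$ and $\|v_k\|$ are at most $(5h+\frac12)\sigma_l$. Put $\tilde f_k=f_k-\frac18\|x_k\|^2$ and $\tilde g_k=g_k-\frac14x_k$. Then, for all $j,k$,

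$$\|\tilde g_j-\tilde g_k\|\le(\tfrac54+10h+1)\|x_j-x_k\|\le12h\|x_j-x_k\|.$$

Using (4.6) and $A\succeq\frac12I$, we conclude that, with $\tilde L=576h^2$,

$$\tilde f_j-\tilde f_k-\tilde g_k^T(x_j-x_k)\ \ge\ \tfrac18\|x_j-x_k\|^2\ \ge\ \frac{\|\tilde g_j-\tilde g_k\|^2}{2\tilde L}. \tag{4.7}$$

Taylor, Hendrickx and Glineur (2017, Theorem 4) prove that a finite set of points, gradients and values is interpolated by a convex function with $\tilde L$-Lipschitz gradient if and only if the outer inequality in (4.7) holds for all $j,k$. Take such a function, add $\frac18\|x\|^2$, and convolve with a smooth probability density of small support. The Hessian of the result lies between $\frac14I$ and $(\tilde L+\frac14)I$.

The errors in the values and gradients at the $N+2$ distinct data points tend to zero with the radius of the support. We remove them by adding affine functions multiplied by fixed smooth cutoff functions, with disjoint compact supports, each equal to 1 near its data point. If the radius is small enough, this changes the Hessian by at most $1/8$ in norm. We obtain a function $f\in C^\infty$ that satisfies (4.1) and interpolates the data, with $x_*=0$ and $f_*=0$.

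Finally, (4.3) gives $f_0=(1+c)\sum_i\sigma_i^2\le2$, while

$$f_k\ge\tfrac12\sigma_{\lfloor k/2\rfloor}^2\ge\tfrac12T^{-2\nu}\rho^{k}.$$

Since $2\nu\le m+1$, this proves (4.2). $\square$

To compare the two theorems, fix $\beta'$ and $\beta$. Consider all runs with $m_k=\min\{k,m\}$, in all dimensions, for which Assumptions 2.1 hold with

$$\max\{L,b_2\}\le K\min\{\mu,b_1\}.$$

Let $\Lambda(m,K)$ be the infimum of the numbers $\Lambda>0$ for which some constant $C$ gives $F_k\le Ce^{-k/\Lambda}F_0$ for all these runs and all $k$.

**Corollary 4.1** *Let $m\ge7$ and $K\ge(210/\beta)^2$, and put*

$$T=\Big\lfloor\min\Big\{\frac{m-1}2,\ e^{\beta\sqrt K/70-1}\Big\}\Big\rfloor,\qquad \Gamma_K=\frac{4K^2}{\beta'(1-\beta)} .$$

*Then*

$$\frac{T}{\log T}\ \le\ \Lambda(m,K)\ \le\ \min\Big\{\frac{(m+1)\Gamma_K}{2},\ e^{350\Gamma_K}\Big\}.$$

*In particular $\sup_m\Lambda(m,K)$ is finite, and it lies between $\exp(\Omega(\sqrt K))$ and $\exp(O(K^2))$ as $K\to\infty$.*

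**Proof:** Since $\Gamma\le\Gamma_K$, the upper bounds follow from (3.8) and (3.1). For the lower bound, note that $T\ge3$ and $h=1+\log T\le\beta\sqrt K/70$. The ratio of the bounds in (4.1) is thus at most $4800h^2/\beta^2\le K$. Take $k=N$ in (4.2) and let $N\to\infty$. $\square$

## 5. Increasing the Memory

Because Theorem 3.1 permits unbounded memory, it can serve as the global part of a superlinear convergence proof. The memory may grow arbitrarily slowly, and the initial matrix may still change at every iteration. The local part of the argument adapts the projection estimates and the superlinear convergence criterion of Dennis and Moré (1974).

**Theorem 5.1** *Let Assumptions 2.1 hold, and suppose that $\|G(x)-G(x_*)\|=O(\|x-x_*\|)$ as $x\to x_*$. Suppose also that $m_k\to\infty$, and that $\alpha_k=1$ is taken whenever it satisfies (2.2). Then Algorithm 2.1 either stops at $x_*$ or gives $\|x_k-x_*\|^{1/k}\to0$.*

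**Proof:** Assume that the algorithm does not stop. After a linear change of variables, which alters only the constants in Assumptions 2.1, we have $G(x_*)=I$. Let

$$\hat s_j=s_j/\|s_j\|,\qquad \Pi_j=I-\hat s_j\hat s_j^T,\qquad \epsilon_j=\|y_j-s_j\|/\|s_j\| .$$

Theorem 3.1 and the Lipschitz condition give $\sum_j\epsilon_j<\infty$. Also

$$V_j=\Pi_j+O(\epsilon_j),\qquad \frac{s_js_j^T}{y_j^Ts_j}=I-\Pi_j+O(\epsilon_j).$$

In particular the positive definite matrices $C_j=U_j(I)^{-1}$ equal $I+O(\epsilon_j)$.

If $\lambda I\preceq B^{-1}\preceq\lambda'I$ with $0<\lambda\le1\le\lambda'$, then (2.9) gives $\lambda C_j\preceq U_j(B)^{-1}\preceq\lambda'C_j$. The products $\prod_j\min\{1,\lambda_{\min}(C_j)\}$ and $\prod_j\max\{1,\lambda_{\max}(C_j)\}$ are positive and finite. Hence all the matrices arising in step (2), including the intermediate ones, are uniformly bounded, and so are their inverses. Every update thus has the form

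$$U_j(B)^{-1}-I=\Pi_j(B^{-1}-I)\Pi_j+O(\epsilon_j). \tag{5.1}$$

Fix an integer $J\ge1$, and let $t$ be so large that $m_k\ge J$ for $k\ge t$. For $t\le k<t+J$, the last updates used to form $B_k$ are $U_t,\dots,U_{k-1}$. Put $W_t=I$ and $W_{k+1}=W_k\Pi_k$. By (5.1),

$$B_k^{-1}-I=W_k^TE_kW_k+o(1)\qquad(t\to\infty),$$

where the matrices $E_k$ are bounded independently of $t$ and $J$. In the Frobenius norm, $\|W_{k+1}\|_F^2=\|W_k\|_F^2-\|W_k\hat s_k\|^2$, and so $\sum_k\|W_k\hat s_k\|^2\le n$.

Let $\eta_k=\|(B_k-I)\hat s_k\|$. Since $\eta_k\le\|B_k\|\,\|(B_k^{-1}-I)\hat s_k\|$, it follows that

$$\limsup_{t\to\infty}\ \frac1J\sum_{k=t}^{t+J-1}\eta_k^2\le\frac{Cn}{J},$$

with $C$ independent of $J$. As $J$ is arbitrary, the averages $N^{-1}\sum_{k<N}\eta_k^2$ tend to zero. Therefore $\eta_k\to0$ along a set of indices of density one.

Along this set, $g_k=-d_k+o(\|d_k\|)$. Since also $g_k=x_k-x_*+o(\|x_k-x_*\|)$, we have $x_k+d_k-x_*=o(\|d_k\|)$. Consequently

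$$F_k=(\tfrac12+o(1))\|d_k\|^2,\qquad g_k^Td_k=-(1+o(1))\|d_k\|^2,$$

while $f(x_k+d_k)-f_*$ and $g(x_k+d_k)^Td_k$ are both $o(\|d_k\|^2)$. Because $\beta'<1/2$, the unit step satisfies (2.2) for all large indices in the set, and $F_{k+1}/F_k\to0$ along it. At the remaining indices $F_{k+1}/F_k\le1$. Hence $F_k^{1/k}\to0$, and uniform convexity gives the result. $\square$

## 6. Final Remarks

On smooth uniformly convex problems, with Wolfe steps and uniformly bounded initial matrices and inverses, the L-BFGS method has one linear rate that is valid for all dimensions and all memory sizes. The worst case can become superpolynomially slow as the memory grows, but it is limited by the conditioning and the line search constants alone. The proof uses the fact that the stored pairs are the most recent ones, and it makes no claim about other selection rules.

Two questions remain open. The first is the exact growth of $\log\sup_m\Lambda(m,K)$, which we have placed between the orders $\sqrt K$ and $K^2$. The second concerns initial matrices that are multiples of the identity. Theorems 3.1 and 5.1 apply to them, but the matrices in §4 differ from such multiples by terms of rank at most two. A polynomial bound independent of the memory is therefore not excluded for the customary scaling.
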